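# Probabilistic Completeness of HyRRT: A Corrected Statement, a Short Proof, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the probabilistic completeness theorem of Wang and Sanfelice for HyRRT, a rapidly-exploring random trees algorithm for hybrid systems. That theorem asserts that, after $k$ iterations, HyRRT has found a motion plan close to a given reference plan, except with probability exponentially small in $k$. As stated, it is false. The random initialization can fail, and there is an example in which, for every initialization, the tree has a positive probability of never containing a close plan. We give a short proof of a corrected statement. We assume uniform sampling from sets of finite positive measure, Lipschitz maps on the inflated flow and jump sets, and a compact reference plan with positive safety clearance and piecewise-constant input. First, if a root is near the initial state of the reference, or if at least $k$ roots are sampled, HyRRT finds some motion plan for the inflated system with exponentially small failure probability. Second, if HyRRT is restarted at random times and breaks ties at random, the whole original conclusion holds, closeness included. The proof rests on one continuity lemma and needs no quantitative estimate on trajectories.

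## 1 Introduction

A motion planner searches for an input that steers a system from an initial set to a final set while avoiding an unsafe set. The rapidly-exploring random trees (RRT) algorithm (LaValle and Kuffner 2001) does so by growing a tree of short trajectories, each time extending the vertex nearest to a random sample. Wang and Sanfelice (2024) adapted RRT to hybrid systems, whose states both flow and jump, and named the result HyRRT. Their main theorem concerns a reference plan with positive safety clearance, and HyRRT run on a system with inflated flow and jump sets. It states that the probability of not having found a plan close to the reference after $k$ iterations is at most $a\exp(-bk)$.

The closest earlier result is the completeness theorem for kinodynamic RRT of Kleinbort et al. (2019, 2023), which builds on Li et al. (2016) and which Wang and Sanfelice extend. These proofs are quantitative. They bound the divergence of trajectories through Lipschitz constants, compute ranges of successful inputs and durations, tune a time step and a sequence of balls to these bounds, and end with a binomial tail estimate.

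**We do not prove the theorem of Wang and Sanfelice as stated, because it is false.** One reason is that the roots are sampled only once. The other is that a vertex near the reference need not have been reached along the reference, and such vertices can take over the nearest-neighbor queries. We give a one-dimensional example in which, with positive probability, this prevents closeness forever, whatever the roots are. Related effects are known. RRT can commit to poor paths (Nechushtan et al. 2010; Karaman and Frazzoli 2011), and Moncton and Frew (2026) show that pruning in the SST planner can exclude all trajectories similar to a reference. Our example involves neither pruning nor costs.

Under the assumptions listed in the abstract, we prove exponential completeness of unmodified HyRRT when it has a root near the start of the reference or at least $k$ random roots. With random restarts and random tie-breaking, we prove the entire original conclusion, for any fixed number of roots and any closeness tolerance. The restarts use no knowledge of the reference.

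The simplification comes from choosing the balls backward from the goal. Each radius then only has to be small enough for the next one, so continuity replaces all trajectory estimates and the Lipschitz constants place no restriction on the time step. Cutting the run into blocks removes the binomial estimate. The price is that the constants are not explicit.

The ingredients are classical. Chains of sets leading to the goal are the attraction sequences of LaValle and Kuffner (2001), and building them backward is the preimage idea of Lozano-Pérez et al. (1984). The triangle inequality for the nearest neighbor is that of Kleinbort et al. (2019, Lemma 4), and the block argument is in Williams (1991, Section 10.11). Restarts are studied by Luby et al. (1993) and, for RRT, by Wedge and Branicky (2008) and Amato et al. (2025).

Section 2 fixes notation, Section 3 states the problem, and Section 4 recalls HyRRT. Section 5 states and proves the corrected theorem. Section 6 gives the counterexamples.

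## 2 Notation and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $B(x,r)$ for the open ball with center $x$ and radius $r$, and $\mu$ for Lebesgue measure in the appropriate dimension.

### 2.2 Preliminaries

A hybrid system $\mathcal H=(C,f,D,g)$ with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ (Goebel et al. 2009) has the form

$$\dot x=f(x,u)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D .$$

Only compact hybrid time domains are needed. These are the sets $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{J+1}=T$.

**Definition 2.1 (Solution pair).** Let $\psi=(\phi,\upsilon)$ be defined on such a domain, with each $\phi(\cdot,j)$ absolutely continuous and each $\upsilon(\cdot,j)$ measurable and essentially bounded. It is a solution pair to $\mathcal H$ if $\psi(0,0)\in\overline C\cup D$ and

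1. $\psi(t,j)\in C$ for all $t\in(t_j,t_{j+1})$, and $\dot\phi(t,j)=f(\psi(t,j))$ for almost all such $t$;
2. $\psi(t_{j+1},j)\in D$ and $\phi(t_{j+1},j+1)=g(\psi(t_{j+1},j))$ for $j<J$.

The *concatenation* $\phi_1|\phi_2$ follows $\phi_1$ and then $\phi_2$, shifted in hybrid time by the last point of $\operatorname{dom}\phi_1$. At the junction it takes the value of $\phi_2$. It is defined even if the two values there differ.

**Definition 2.2 (Closeness).** Functions $\phi,\phi'$ on compact hybrid time domains are $\varepsilon$-close if for each $(t,j)\in\operatorname{dom}\phi$ there is $(t',j)\in\operatorname{dom}\phi'$ with $|t-t'|<\varepsilon$ and $|\phi(t,j)-\phi'(t',j)|<\varepsilon$, and the same holds with $\phi$ and $\phi'$ exchanged.

This is the $(\tilde\tau,\varepsilon)$-closeness used by Wang and Sanfelice, since their horizon $\tilde\tau=\max\{T+J,T'+J'\}$ covers both domains.

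## 3 Problem Statement

**Problem 3.1.** Given $\mathcal P=(X_0,X_f,X_u,\mathcal H)$ with $X_0,X_f\subset\mathbb R^n$ and $X_u\subset\mathbb R^n\times\mathbb R^m$, find a *motion plan*: a solution pair $\psi=(\phi,\upsilon)$ to $\mathcal H$ with $\phi(0,0)\in X_0$ and $\phi(T,J)\in X_f$ that takes no value in $X_u$.

## 4 The HyRRT Algorithm

We recall HyRRT with a complete input library and uniform execution. The labels $c$ and $d$ stand for flow and jump.

Let $S_c$ be the closure of the projection of $C$ onto $\mathbb R^n$, and let $S_d$ be the projection of $D$. Let $U_C$ and $U_D$ be the projections of $C$ and $D$ onto $\mathbb R^m$. The input library is

$$W_c=U_C\times[0,T_m],\qquad W_d=U_D,$$

where $(u,s)\in W_c$ stands for the constant input $u$ applied for time $s$. An element of $W_c$ is *admissible at* $x$ if $(x,u)\in C$, and an element of $W_d$ is admissible at $x$ if $(x,u)\in D$.

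The parameters are $T_m>0$, $p_n,p_D\in(0,1)$, and sets $X_c\supset S_c$ and $X_d\supset S_d$. The tree is initialized with $M\ge1$ *roots*, drawn independently and uniformly from $X_0$. Each iteration performs the following steps.

**Step 1.** Set $\star=c$ with probability $p_n$, and $\star=d$ otherwise. Draw $z$ uniformly from $S_\star$.

**Step 2** (`nearest_neighbor`). Among the vertices with state in $X_\star$, select one nearest to $z$. Call its state $x$.

**Step 3.** Choose the flow regime if $x\in S_c\setminus S_d$ and the jump regime if $x\in S_d\setminus S_c$. If $x\in S_c\cap S_d$, choose flow with probability $p_D$ and jump otherwise.

**Step 4** (`new_state`). Draw $w$ uniformly from the library elements of that regime that are admissible at $x$. For $w=(u,s)$, flow from $x$ for time $s$, stopping earlier if the solution cannot remain in $C$. For $w=u$, jump to $g(x,u)$, and attach to that state an input value that keeps it out of $X_u$, if one exists.

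**Step 5.** If the domain of the resulting solution pair has more than one point and the pair avoids $X_u$, add it as an edge and add its final state as a new vertex.

If a step cannot be carried out, the tree is unchanged. A plan is *found* once it is the concatenation of the edges along a path in the tree. The iterations continue after a plan is found.

Consecutive edges of a path have matching states, and each edge starts in $C$ or $D$ according to its type. Their concatenation therefore satisfies Definition 2.1 and avoids $X_u$. Hence

$$\text{every path from a root to a vertex in } X_f \text{ gives a motion plan.}\tag{1}$$

**Remark 4.1.** Wang and Sanfelice draw flow inputs with $(x,u)\in\overline C$, but specify their simulator only for $(x,u)\in C$. If $C$ is not closed, one may equally draw as they do and discard inadmissible draws. Also, their overview of the algorithm reuses $\star$ as the regime in Step 3. The arguments below cover these variants, with $1-p_n$ replacing $1-p_D$ in Example 6.1 for the latter.

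**Definition 4.2 (HyRRT with restarts).** Let $\eta\in(0,1)$. Before each iteration, independently with probability $\eta$, the tree is replaced by a freshly initialized one. Plans already found are kept, and iterations are counted over the whole execution.

## 5 Probabilistic Completeness Analysis

### 5.1 Clearance and Inflation

**Definition 5.1 (Safety clearance).** A motion plan $(\phi,\upsilon)$ has safety clearance $\delta_s>0$ if $\phi(0,0)+\delta_s\mathbb B\subset X_0$, $\phi(T,J)+\delta_s\mathbb B\subset X_f$, and $(\phi(t,j)+\delta_s\mathbb B)\times(\upsilon(t,j)+\delta_s\mathbb B)$ is disjoint from $X_u$ for every $(t,j)$ in its domain.

**Definition 5.2 (Inflation).** For $\delta_f>0$, let

$$C_{\delta_f}=C+(\delta_f\mathbb B\times\delta_f\mathbb B),\qquad D_{\delta_f}=D+(\delta_f\mathbb B\times\delta_f\mathbb B).$$

The problem $\mathcal P_{\delta_f}$ is $\mathcal P$ with $\mathcal H$ replaced by $(C_{\delta_f},f,D_{\delta_f},g)$.

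From now on $\delta_f>0$ is fixed and HyRRT is run on $\mathcal P_{\delta_f}$. The sets $S_\star$ and $W_\star$, and admissibility, refer to the inflated system.

### 5.2 Assumptions

**Assumption 5.3.** The sampled sets $X_0,S_c,S_d,W_c,W_d$ have finite positive measure.

**Assumption 5.4.** On $C_{\delta_f}$, the map $f$ is Lipschitz in each of its two arguments, uniformly in the other. On $D_{\delta_f}$, the map $g$ is Lipschitz.

**Assumption 5.5.** The problem $\mathcal P$ has a compact motion plan $\psi=(\phi,\upsilon)$, called the *reference*, with safety clearance $\delta_s>0$ and piecewise-constant input. That is, each nonempty $[t_j,t_{j+1})$ splits into finitely many half-open intervals on which $\upsilon(\cdot,j)$ is constant.

We take $\operatorname{dom}\psi$ to have more than one point, since otherwise every root near $\phi(0,0)$ is already a close plan.

These are the assumptions of Wang and Sanfelice, read for the system on which HyRRT runs. They write the Lipschitz conditions on $C$ and $D$, but their proof applies them to the inflated system. Example 6.3 shows that conditions on $C$ and $D$ alone do not suffice.

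### 5.3 Probabilistic Completeness Guarantee

**Theorem 5.6.** *Suppose that Assumptions 5.3–5.5 hold, and let $\varepsilon>0$. There exist $r,\rho,a,b>0$ such that the following hold for all $k$.*

1. *Let the roots be any finitely many points of $X_0$, at least one of them in $B(\phi(0,0),r)$. With probability at least $1-a\exp(-bk)$, the tree after $k$ iterations contains a motion plan to $\mathcal P_{\delta_f}$. On the same event, it contains a sequence of edges, not necessarily a path, whose state trajectories have a concatenation that is $\varepsilon$-close to $\phi$.*

2. *With $M$ uniformly drawn roots, the conclusion of item 1 fails with probability at most $(1-\rho)^M+a\exp(-bk)$. If $M\ge k$, this is at most $(a+1)\exp(-\min\{b,\rho\}k)$.*

3. *Fix $M\ge1$ and $\eta\in(0,1)$, and break ties in Step 2 uniformly at random. There exist $a',b'>0$, independent of $k$, such that HyRRT with restarts fails, within $k$ iterations, to find a motion plan $(\phi',\upsilon')$ to $\mathcal P_{\delta_f}$ with $\phi'$ $\varepsilon$-close to $\phi$ with probability at most $a'\exp(-b'k)$.*

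Wang and Sanfelice (2024, Section 6.3) claim the conclusion of item 3, with $\varepsilon=\min\{\delta_s,\delta_f\}$, for HyRRT without restarts. Their argument has two gaps. The initialization is shown to succeed with positive probability, but its failure is left out of the final bound. The successful edges are then concatenated as though each began at the end of the previous one, which Step 2 does not ensure. Items 1 and 2 retain the closeness of that concatenation, and Section 6 shows that neither gap can be closed.

The proof cuts the reference into $N$ pieces. By continuity, one iteration can imitate one piece. Consequently, every block of $N$ iterations has a fixed chance of imitating all of them.

### 5.4 A Guarantee on the Function Call `new_state`

Cut the reference into pieces $\phi_1,\dots,\phi_N$. Each piece is either a single jump with input $u_i$, or a flow with constant input $u_i$ and duration $s_i\in(0,T_m)$. Piece $i$ leads from $x_{i-1}$ to $x_i$. It has type $\star_i\in\{c,d\}$ and parameter $w_i$, equal to $(u_i,s_i)$ for a flow and to $u_i$ for a jump.

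For an edge or piece $e$ and $\theta\in[0,1]$, define a state $e[\theta]$ as follows. For a flow of duration $s$, it is the state at time $\theta s$. For a jump, it is the initial state if $\theta<1$ and the final state if $\theta=1$. Jumps have duration zero.

**Definition 5.7 (Matching).** An edge $e$ *$\gamma$-matches* $\phi_i$ if they have the same type, their durations differ by less than $\gamma$, and $|e[\theta]-\phi_i[\theta]|<\gamma$ for all $\theta\in[0,1]$.

**Lemma 5.8.** *Under Assumptions 5.4 and 5.5, for each $i$ and $\gamma>0$ there is $r\in(0,\gamma]$ with*

$$B(x_{i-1},3r)\subset S_{\star_i},\qquad B(w_i,r)\subset W_{\star_i},$$

*such that every $w\in B(w_i,r)$ is admissible at every $x\in B(x_{i-1},3r)$ and yields an edge that is accepted in Step 5 and $\gamma$-matches $\phi_i$.*

*Proof.* See Appendix A. ∎

**Lemma 5.9.** *If $e_i$ $(\varepsilon/N)$-matches $\phi_i$ for each $i$, then the concatenation of the state trajectories of $e_1,\dots,e_N$ is $\varepsilon$-close to $\phi$.*

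*Proof.* Both domains are parametrized by the pairs $(i,\theta)$ with $\theta\in[0,1)$, together with $(N,1)$. Points with the same parameter have the same jump count. Their times differ by at most the sum of the $N$ differences in duration, which is less than $\varepsilon$. The values there are $e_i[\theta]$ and $\phi_i[\theta]$, which differ by less than $\varepsilon$. ∎

### 5.5 Proof of Theorem 5.6

Put $r_N=\min\{\delta_s,\varepsilon/N\}$. For $i=N,\dots,1$, let $r_{i-1}$ be the radius that Lemma 5.8 gives for piece $i$ and $\gamma=r_i$. Then $r_0\le\dots\le r_N$. Set $r=r_0$.

Split the iterations into consecutive blocks of length $N$. If each block succeeds with conditional probability at least $q>0$, whatever happened before it, then the probability of no success in the first $k$ iterations is at most

$$(1-q)^{\lfloor k/N\rfloor}\le\exp(1-qk/N).\tag{2}$$

*Item 1.* Suppose that the tree has a vertex in $B(x_{i-1},r_{i-1})$, and that the next iteration draws

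$$\star=\star_i,\qquad z\in B(x_{i-1},r_{i-1}),\qquad \text{regime }\star_i,\qquad w\in B(w_i,r_{i-1}).$$

That vertex is eligible in Step 2 and lies within $2r_{i-1}$ of $z$. The selected vertex is at least as close to $z$, so it lies in $B(x_{i-1},3r_{i-1})$. By Lemma 5.8, the iteration adds an edge $e_i$ that $r_i$-matches $\phi_i$, and hence a vertex in $B(x_i,r_i)$. Whatever the tree is, these draws have probability at least

$$p_i=\min\{p_n,1-p_n\}\,\frac{\mu(B(x_{i-1},r_{i-1}))}{\mu(S_{\star_i})}\,\min\{p_D,1-p_D\}\,\frac{\mu(B(w_i,r_{i-1}))}{\mu(W_{\star_i})}>0 .$$

The root in $B(x_0,r_0)$ is never removed. Every block therefore adds such edges $e_1,\dots,e_N$ with conditional probability at least $q=p_1\cdots p_N$. The last edge ends in $B(x_N,r_N)\subset X_f$, so the tree contains a motion plan by (1). Lemma 5.9 gives the closeness, and (2) gives the bound with $a=\exp(1)$ and $b=q/N$.

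*Item 2.* Since $B(x_0,r_0)\subset X_0$, all the roots miss this ball with probability $(1-\rho)^M$, where $\rho=\mu(B(x_0,r_0))/\mu(X_0)$. Otherwise item 1 applies.

*Item 3.* We claim that, with some probability $q_0>0$, the first $N$ iterations on a fresh tree build a *path* $e_1,\dots,e_N$ from a root in which each $e_i$ $r_i$-matches $\phi_i$.

With positive probability, some root lies in $B(x_0,r_0)$. Suppose that the path has been built up to a vertex $v$ with state $x\in B(x_{i-1},r_{i-1})$. The tree is finite, so for all $z$ near $x$ the nearest vertices are exactly those with state $x$. Since $x$ is interior to $S_{\star_i}$ and ties are broken at random, the next iteration selects $v$ with positive conditional probability. By Lemma 5.8, it then extends the path with positive conditional probability. The claim follows by induction on $i$.

By (1) and Lemma 5.9, this path is a motion plan that is $\varepsilon$-close to $\phi$. Each block has a restart before its first iteration, and no other restart, with probability $\eta(1-\eta)^{N-1}$. Apply (2) with $q=\eta(1-\eta)^{N-1}q_0$. ∎

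## 6 Examples

The examples show that each change to the original statement answers a real failure. In all of them $n=m=1$, $X_u=\emptyset$, $X_f=[4,6]$, $C=[-7,7]\times[-1,1]$, and $\delta_s=1$. The inflation $\delta_f>0$ is arbitrary.

**Example 6.1 (Without restarts, closeness can fail forever).** Let $\sigma(y)=\max\{-1,\min\{1,y\}\}$, and take

$$D=C,\qquad X_0=[-6,-4],\qquad f(x,u)=u,\qquad g(x,u)=\tfrac12\big(1+\sigma(x+1)\big)\,\sigma(u)^3 .$$

Both maps are globally Lipschitz. We have $g(x,u)=0$ for $x\le-2$ and $g(x,u)=\sigma(u)^3$ for $x\ge0$. The reference has input $1$. It jumps from $\phi(0,0)=-5$ to $0$ and then flows, with $\phi(t,1)=t$ for $t\in[0,5]$. Assumptions 5.3–5.5 hold.

*Claim. There is $c_0>0$, depending only on $p_D$ and $\delta_f$, such that for every finite nonempty set of roots in $X_0$ and every tie-breaking rule, with probability at least $c_0$ HyRRT never finds a plan that is $1$-close to $\phi$.*

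*Proof.* A $1$-close plan jumps exactly once, from a state in $(-6,-4)$, and so lands at $0$. It must then flow in order to come within distance $1$ of $5$. It therefore suffices to show that, with probability at least $c_0$, no flow edge ever starts at the state $0$.

Both inflated sets equal $S\times U$, where $S=[-7-\delta_f,7+\delta_f]$ and $U=[-1-\delta_f,1+\delta_f]$. All vertices lie in $S$, all inputs are admissible, and all jumps are accepted. Thus iteration $l$ draws $z_l$ uniformly from $S$, draws $u_l$ uniformly from $U$, and jumps with probability $\beta=1-p_D$. All these draws are independent.

For $L\ge2$, let $A_L$ be the event that the first $L$ iterations are jumps. It has probability $\beta^L$. On $A_L$, the first iteration creates a vertex at $0$. From then on, a positive sample always selects a nonnegative state. Hence every iteration $i\ge2$ that jumps and has $z_i>0$ creates a vertex at $\sigma(u_i)^3$.

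Fix $l>L$. Say that an iteration $i\in\{2,\dots,l-1\}$ *blocks* $l$ if it jumps, $z_i>0$, and $\sigma(u_i)^3$ lies strictly between $0$ and $z_l$. If some iteration blocks $l$, then iteration $l$ cannot select a vertex at $0$. Given $A_L$ and $z_l$, these $l-2$ events are independent, and each has probability at least

$$\frac{\beta}{2}\cdot\frac{\min\{|z_l|,1\}^{1/3}}{\mu(U)}\ \ge\ \lambda|z_l|^{1/3},\qquad \lambda:=\frac{\beta}{2\mu(U)(7+\delta_f)^{1/3}} .$$

Consequently, given $A_L$, iteration $l$ selects a vertex at $0$ with probability at most

$$\frac{2}{\mu(S)}\int_0^\infty\exp\!\big(-\lambda(l-2)z^{1/3}\big)\,dz=\frac{12}{\mu(S)\,\lambda^3(l-2)^3}.$$

Choose $L$ so that the sum of these bounds over $l>L$ is at most $1/2$. With probability at least $c_0=\beta^L/2$, the first $L$ iterations are jumps and no later iteration selects a vertex at $0$. ∎

In this example the probability of not finding a close plan does not even tend to zero. This remains so if $\phi(0,0)$ is a root, or if the number of roots grows with the iteration budget.

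**Example 6.2 (The initialization term is needed).** Take $D=C$, $f=0$, $g(x,u)=x$, and $X_0=[-6,-4]\cup[4,6]$. The reference rests at $5$ for one unit of time with input $0$. Assumptions 5.3–5.5 hold. With probability $2^{-M}$ all roots are negative, and then HyRRT never finds any motion plan.

**Example 6.3 (Regularity on $C$ and $D$ alone is not enough).** Take $f=0$, $X_0=[-6,-4]$, and $D=\{(-5,0)\}\cup([0,1]\times[-1,1])$. Let $g(x,u)=x$, except that $g(-5,0)=5$. Then $g$ is Lipschitz on $D$, and the jump from $-5$ to $5$ is a motion plan with safety clearance $1$. Almost surely HyRRT never draws the input $0$, so no edge changes the state and no plan is found.

## References

Amato N, Ashur S and Har-Peled S (2025) Faster motion planning via restarts. arXiv:2506.19016.

Goebel R, Sanfelice RG and Teel AR (2009) Hybrid dynamical systems. *IEEE Control Systems Magazine* 29(2): 28–93.

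Hartman P (1964) *Ordinary Differential Equations*. Wiley.

Karaman S and Frazzoli E (2011) Sampling-based algorithms for optimal motion planning. *International Journal of Robotics Research* 30(7): 846–894.

Kleinbort M, Solovey K, Littlefield Z, Bekris KE and Halperin D (2019) Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. *IEEE Robotics and Automation Letters* 4(2). arXiv:1809.07051. Corrections (2023), same journal, 8(2).

LaValle SM and Kuffner JJ (2001) Randomized kinodynamic planning. *International Journal of Robotics Research* 20(5): 378–400.

Li Y, Littlefield Z and Bekris KE (2016) Asymptotically optimal sampling-based kinodynamic planning. *International Journal of Robotics Research* 35(5): 528–564.

Lozano-Pérez T, Mason MT and Taylor RH (1984) Automatic synthesis of fine-motion strategies for robots. *International Journal of Robotics Research* 3(1): 3–24.

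Luby M, Sinclair A and Zuckerman D (1993) Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47(4): 173–180.

Moncton M and Frew E (2026) Achieving asymptotic near-optimality without δ-similarity. arXiv:2609.04464.

Nechushtan O, Raveh B and Halperin D (2010) Sampling-diagram automata: a tool for analyzing path quality in tree planners. In: *Workshop on the Algorithmic Foundations of Robotics*, pp. 285–301.

Wang N and Sanfelice RG (2024) Motion planning for hybrid dynamical systems: framework, algorithm template, and a sampling-based approach. arXiv:2406.01802, June 2024 version. Conference version: arXiv:2210.15082.

Wedge NA and Branicky MS (2008) On heavy-tailed runtimes and restarts in rapidly-exploring random trees. In: *AAAI Workshop on Search in Artificial Intelligence and Robotics*.

Williams D (1991) *Probability with Martingales*. Cambridge University Press.

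## Appendix A: Proof of Lemma 5.8

We use the textbook theorem on continuous dependence (Hartman 1964, Chapter V, Theorem 2.1). If $f$ is Lipschitz on an open set $O\subset\mathbb R^n\times\mathbb R^m$, then for $(x,u)\in O$ the problem $\dot\xi=f(\xi,u)$, $\xi(0)=x$, has a unique maximal solution $\xi(t;x,u)$ with $(\xi,u)\in O$. The map $(t,x,u)\mapsto\xi(t;x,u)$ has an open domain and is continuous.

Let $\delta=\min\{\delta_s,\delta_f\}$.

*Flow pieces.* Put

$$O=\Big(\bigcup_{0<\theta<1}B(\phi_i[\theta],\delta)\Big)\times B(u_i,\delta).$$

For $0<\theta<1$, the pair $(\phi_i[\theta],u_i)$ is a value of the reference and lies in $C$. Inflation and clearance therefore give $O\subset C_{\delta_f}\setminus X_u$. By continuity of $\phi_i$, the set $O$ also contains the pairs for $\theta=0$ and $\theta=1$.

Since $O$ is a product, Assumption 5.4 makes $f$ Lipschitz on $O$. The open domain of $\xi$ contains the compact set $[0,s_i]\times\{(x_{i-1},u_i)\}$. Hence, for $(x,u,s)$ near $(x_{i-1},u_i,s_i)$, the solution exists on $[0,s]$ and stays in $O$, so the edge has its full duration and is accepted. Moreover, $\xi(\theta s;x,u)\to\phi_i[\theta]$ uniformly in $\theta$ as $(x,u,s)\to(x_{i-1},u_i,s_i)$.

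*Jump pieces.* Put $O=B(x_{i-1},\delta)\times B(u_i,\delta)$. Inflation and clearance give $O\subset D_{\delta_f}\setminus X_u$. By continuity, $g(x,u)\to x_i$ as $(x,u)\to(x_{i-1},u_i)$. Once $|g(x,u)-x_i|<\delta$, the input value of the reference just after the jump keeps the new state out of $X_u$, so the edge is accepted.

In both cases $O$ is an open neighborhood of $(x_{i-1},u_i)$ inside the relevant inflated set, and for flows $0<s_i<T_m$. Thus the two inclusions, admissibility, acceptance and $\gamma$-matching all hold when $r$ is small enough. ∎
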